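# A Short Proof of the Local Search Guarantee for Experiment-Constrained D-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In D-optimal design, one chooses $k$ experiments for a model with $p$ parameters so as to maximize the determinant of the information matrix. Pillai, Ponte, Fampa, Lee, Singh, and Xie proved a guarantee for a local search whose exchanges are proposed by a $1/\rho$-approximate pricing algorithm. We give a short proof of their theorem. The price of a design point is a partial derivative of the objective, and one application of Euler's identity to this derivative replaces the exchange formulas and leverage-score calculations of earlier analyses. No duality is needed. The proof also improves the guarantee on the $p$-th root of the determinant to $(k-p+1)/(\rho k)$, which is tight for general sets of design points.

*Key words:* D-optimal design; local search; pricing; approximation algorithm; Euler's identity

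## 1. Introduction.

An experimenter who can afford only $k$ observations must decide where to take them. When the model is linear in $p$ unknown parameters, each allowable experiment determines a *design point* $v\in\mathbb R^p$. The D-optimality criterion asks for $k$ design points, with repetition allowed, whose information matrix has the largest determinant.

Let $\mathcal P\subset\mathbb R^p$ be the set of design points. In the experiment-constrained setting of Pillai et al. [10], these are the values of $p$ monomials at the integer points of a polytope, so there can be exponentially many. We assume only that $\mathcal P$ is finite and spans $\mathbb R^p$, and that $k\ge p$. For $\lambda\in\mathbb R^{\mathcal P}$, let

$$
S(\lambda):=\sum_{v\in\mathcal P}\lambda_v\,vv^{\mathsf T},\qquad F(\lambda):=\det S(\lambda).
$$

The problem is

$$
\phi:=\max\Big\{\log F(\lambda)\ :\ \sum_{v\in\mathcal P}\lambda_v=k,\ \ \lambda\in\mathbb Z_+^{\mathcal P}\Big\}.\tag{ECD-Opt}
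$$

Allowing $\lambda\in\mathbb R_+^{\mathcal P}$ gives the continuous relaxation, whose value we denote by $\phi_R\ge\phi$.

The standard heuristic is Fedorov's exchange method [4]. Madan et al. [7] analyzed it by bounding the leverage scores $v^{\mathsf T}S(\lambda)^{-1}v$ at a local optimum and then fitting a dual solution to the relaxation. Pillai et al. [10] extended that argument to exchanges found by approximate pricing. Lau and Zhou [6] gave a primal analysis, with a slightly weaker constant, that also covers designs without repetition.

The leverage bound has other proofs. Mikhalev and Oseledets [8, Thm. 4.2] use the Cauchy–Binet formula on an enlarged design with $k+1$ points. Osinsky and Kozyrev [9, Thms. 1 and 2] and Fampa and Lee [3, Lemma 8] use rank-one updates and a trace identity on the same enlarged design, and [9] passes to the determinant by the arithmetic–geometric mean inequality. Adapting these arguments gives the shortest earlier route to the theorem of [10] that we know.

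### 1.1. Our results and contributions.

We call an algorithm a *$1/\rho$-approximate pricing oracle* if, given any $G\succeq0$, it returns $w\in\mathcal P$ such that $v^{\mathsf T}Gv\le\rho\,w^{\mathsf T}Gw$ for all $v\in\mathcal P$.

**The guarantee.** We analyze the algorithm of [10] without modification.

**Theorem 1.** *Let $\rho\ge1$. With a $1/\rho$-approximate pricing oracle, the pricing-based local search returns a feasible solution $\lambda$ of ECD-Opt with*

$$
\det S(\lambda)\ \ge\ e^{\phi_R}\left(\frac{k-p+1}{\rho k}\right)^p.
$$

Since $\phi_R\ge\phi$ and $\rho p=p+p(\rho-1)\le p+k(\rho-1)$, the main theorem of Pillai et al. follows at once.

**Corollary 1** ([10, Thm. 1]). *Under the same hypothesis,*

$$
\det S(\lambda)\ \ge\ e^{\phi}\left(\frac{k-p+1}{k}\cdot\frac{p}{p+k(\rho-1)}\right)^p.
$$

Theorem 1 is strictly stronger when $\rho>1$ and $k>p$. As $k\to\infty$ with $p$ and $\rho>1$ fixed, its factor in parentheses tends to $1/\rho$, while that of Corollary 1 tends to $0$.

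**The simplification.** The earlier proofs express determinant ratios through leverage scores and then solve for a bound on those scores. We observe instead that the price of $v$ is the partial derivative $\partial F/\partial\lambda_v$, a homogeneous polynomial of degree $p-1$. Summing the stopping inequalities of the algorithm produces exactly the sum in Euler's identity, and with it the constant $k-(p-1)$. Matrices enter only through standard facts: the shape of the polynomial $F$, the derivative of the determinant, and the concavity of $\log\det$. The proof needs no Sherman–Morrison or rank-two update, no Cauchy–Binet expansion, no enlarged design, and no dual program.

**What is inherited.** Averaging over the point to be removed is common to all the analyses above. The leave-one-out identity [8, Lemma 4.1] can be read as Euler's identity for $F$ itself, whereas we apply Euler's identity to the price. Comparison with a scaled-down fractional solution appears in [6]. The gradient test in our last step is the one underlying the Kiefer–Wolfowitz theorem [5], and viewing $F$ as a log-concave polynomial is well established (see, e.g., [1]). The better constant comes from keeping $\rho$ on the price, where [10] moves it onto the whole determinant.

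### 1.2. Organization.

Section 2 recalls the algorithm and records its stopping condition. Section 3.1 proves Theorem 1. Sections 3.2 and 3.3, which the proof does not use, treat approximate local optima and tightness.

## 2. The pricing-based local search algorithm.

We write $e_v$ for the unit vector of $\mathbb R^{\mathcal P}$ indexed by $v$, and $\partial_v$ for $\partial/\partial\lambda_v$.

The algorithm of [10, Sec. 2] starts from a feasible $\lambda$ with $F(\lambda)>0$. For a point $u$ with $\lambda_u>0$, let $S_u:=S(\lambda-e_u)$. Let $G_u$ be $S_u^{-1}$ if this exists, and the orthogonal projector onto $\ker S_u$ otherwise. The algorithm calls the oracle on $G_u$, receives a point $w_u$, and moves to $\lambda-e_u+e_{w_u}$ if this increases $F$. It stops when no $u$ yields a move. Termination is guaranteed because there are finitely many feasible solutions. Additional improving moves, such as the heuristic ones in [10], do not affect the analysis.

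The polynomial $F$ is homogeneous of degree $p$. It is also affine in each variable: after rotating $v$ onto a coordinate axis, $\lambda_v$ occurs in at most one entry of $S(\lambda)$. Hence

$$
F(\lambda-e_u+e_v)=F(\lambda-e_u)+\partial_vF(\lambda-e_u).\tag{1}
$$

We call the last term the *price* of $v$. It is the quantity that the oracle approximately maximizes, because the formula for the derivative of a determinant gives

$$
\partial_vF(\lambda-e_u)=v^{\mathsf T}\operatorname{adj}(S_u)\,v=c_u\,v^{\mathsf T}G_uv .\tag{2}
$$

Here $c_u>0$ is the product of the nonzero eigenvalues of $S_u$. The second equality is seen by diagonalizing $S_u$, which is positive semidefinite of rank at least $p-1$.

At termination, (1) shows that the price of $w_u$ is at most the price of $u$. By (2), no price exceeds $\rho$ times the price of $w_u$. The output therefore satisfies

$$
\partial_vF(\lambda-e_u)\ \le\ \rho\,\partial_uF(\lambda-e_u)\qquad\text{for all }u,v\in\mathcal P\text{ with }\lambda_u>0.\tag{3}
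$$

## 3. Theoretical results for the local search.

### 3.1. Local search with approximate pricing.

We use the first-order inequality for the concave function $\log\det$, and include its proof for completeness.

**Lemma 1.** *If $\lambda,\mu\ge0$, $F(\lambda)>0$, and $\mu^{\mathsf T}\nabla F(\lambda)\le\lambda^{\mathsf T}\nabla F(\lambda)$, then $F(\mu)\le F(\lambda)$.*

*Proof.* Let $a_1,\dots,a_p\ge0$ be the eigenvalues of $S(\lambda)^{-1/2}S(\mu)S(\lambda)^{-1/2}$. Then $F(\lambda+s(\mu-\lambda))=F(\lambda)\prod_j(1+s(a_j-1))$. The derivative at $s=0$ is nonpositive by hypothesis, so $\sum_j(a_j-1)\le0$. Thus $F(\mu)/F(\lambda)=\prod_ja_j\le\prod_je^{a_j-1}\le1$. $\diamond$

**Theorem 1** (restated). *The output $\lambda$ satisfies $F(\lambda)\ge t^pe^{\phi_R}$, where $t:=\frac{k-p+1}{\rho k}$.*

*Proof.* Since $F$ is affine in $\lambda_u$, so is $\partial_vF$, and $\partial_uF$ does not depend on $\lambda_u$. Hence (3) reads

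$$
\partial_vF(\lambda)-\partial_u\partial_vF(\lambda)\ \le\ \rho\,\partial_uF(\lambda).
$$

Multiply by $\lambda_u$ and sum over $u$. Because $\partial_vF$ is homogeneous of degree $p-1$, Euler's identity gives $\sum_u\lambda_u\,\partial_u\partial_vF(\lambda)=(p-1)\,\partial_vF(\lambda)$. We obtain

$$
(k-p+1)\,\partial_vF(\lambda)\ \le\ \rho\,\lambda^{\mathsf T}\nabla F(\lambda)\qquad\text{for all }v\in\mathcal P.\tag{4}
$$

Let $\lambda^*$ be optimal for the relaxation. The entries of $t\lambda^*$ are nonnegative and sum to $(k-p+1)/\rho$, so (4) gives $(t\lambda^*)^{\mathsf T}\nabla F(\lambda)\le\lambda^{\mathsf T}\nabla F(\lambda)$. By Lemma 1,

$$
F(\lambda)\ \ge\ F(t\lambda^*)\ =\ t^pe^{\phi_R}.\qquad\square
$$

### 3.2. Local search with an improvement threshold.

The theorem of [10] does not bound the number of moves. The usual way to obtain such a bound (see [3, 7, 9]) is to accept only substantial improvements, and the proof accommodates this directly.

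**Proposition 1.** *Let $\delta\ge0$. If a move is accepted only when it multiplies $F$ by more than $1+\delta$, then the bound of Theorem 1 holds with $\rho$ replaced by $\rho(1+k\delta/p)$.*

*Proof.* By (1), the right side of (3) increases by $\rho\delta F(\lambda)$, so that of (4) increases by $\rho k\delta F(\lambda)$. Euler's identity gives $F(\lambda)=\lambda^{\mathsf T}\nabla F(\lambda)/p$. Hence (4) holds with $\rho(1+k\delta/p)$ in place of $\rho$, and the last step of the proof is unchanged. $\square$

Two choices of $\delta$ give exactly the constant of Corollary 1.

(i) Take an exact oracle and $\delta=\rho-1$. Then the bound of Corollary 1, even with $\phi_R$ in place of $\phi$, holds for every nonsingular design that no exchange improves by a factor greater than $\rho$. This recovers the more general statement treated inside the proof in [10].

(ii) Take a $1/\rho$-approximate oracle with $\rho>1$, let $k>p$, and set $\delta=(1-p/k)(1-1/\rho)$. Then $\rho(1+k\delta/p)=(p+k(\rho-1))/p$. Suppose that the design points are integral, as in [10], and have norm at most $R$. Then $1\le F\le(kR^2)^p$ throughout the search, and $\delta\ge(1-1/\rho)/(p+1)$. For fixed $\rho$, the guarantee of Corollary 1 is therefore reached in $O(p^2\log(kR))$ moves, each requiring at most $k$ oracle calls.

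### 3.3. Tightness of the guarantee.

Our example sets a Hadamard basis against the coordinate basis, a familiar device for determinant problems (see [2] and [3, Ex. 19]). It concerns general finite sets $\mathcal P$, and we do not claim that it arises from a monomial model.

**Proposition 2.** *Suppose that a Hadamard matrix of order $p$ exists and that $p$ divides $k$. For every $\rho\ge1$, there are a set $\mathcal P$, a starting solution, and a $1/\rho$-approximate oracle for which $\phi=\phi_R$ and Theorem 1 holds with equality.*

*Proof.* Let $\mathcal P$ consist of the columns of a Hadamard matrix $H$ and the columns of $cI$, where $c^2=\rho kp/(k-p+1)$. Start from $k/p$ copies of each column of $H$, so that $S(\lambda)=kI$.

For a column $u$ of $H$, the matrix $G_u$ is a positive multiple of $Q_u:=(k-p)I+uu^{\mathsf T}$. For $k>p$, this follows from $(kI-uu^{\mathsf T})Q_u=k(k-p)I$. For $k=p$, it holds because $u$ spans $\ker S_u$.

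The form $v^{\mathsf T}Q_uv$ equals $kp$ at $v=u$, equals $(k-p)p$ at the other columns of $H$, and equals $\rho kp$ at the columns of $cI$. So the oracle may return $w_u=u$ for every $u$, and the algorithm stops immediately. However, $k/p$ copies of each column of $cI$ give the information matrix $\frac{\rho k}{k-p+1}\,kI$. With $t$ as in Theorem 1, we get $F(\lambda)\le t^pe^{\phi}\le t^pe^{\phi_R}\le F(\lambda)$. $\square$

## 4. Conclusion.

The guarantee for pricing-based local search follows from summing the stopping inequalities and applying Euler's identity to the price. The argument uses only that the objective is homogeneous, affine in each variable, and log-concave. It shows that approximate pricing costs a factor $\rho$ in the $p$-th root of the determinant, whatever the budget. This loss is unavoidable for general design points and oracles. We leave open whether it can be reduced for particular models, such as the two-level first-order model.

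## References

[1] N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *Proc. FOCS*, 2018.

[2] A. Brown, A. Laddha, M. Pittu, M. Singh, and P. Tetali. Determinant maximization via matroid intersection algorithms. *Proc. FOCS*, 2022. arXiv:2207.04318.

[3] M. Fampa and J. Lee. Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees. arXiv:2611.09719, 2026.

[4] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[5] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[6] L. C. Lau and H. Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 51(4):900–951, 2022.

[7] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *Proc. COLT*, PMLR 99:2210–2258, 2019.

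[8] A. Mikhalev and I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra and its Applications*, 538:187–211, 2018. arXiv:1502.07838.

[9] A. Osinsky and I. Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418, 2026.

[10] A. Pillai, G. Ponte, M. Fampa, J. Lee, M. Singh, and W. Xie. Computing experiment-constrained D-optimal designs. arXiv:2411.01405, 2024.
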